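\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ra}{\rho^{\mathrm A}}
\newcommand{\rd}{\rho^{\mathrm D}}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Jamming and Recovery Games with Power Control:\\ The Short-Slot Value and the Optimal Rate of Multi-Agent Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-sum game is studied between an attacker who jams the links of a networked system and a defender who recovers them by adding transmission power. The players choose their powers simultaneously in time slots, under constraints on the mean power. A link works when its signal-to-interference-plus-noise ratio reaches a threshold, and an unjammed link always works. We solve this game in the limit of short slots. It is equivalent to a one-player problem in which the attacker selects the availabilities of the links from an explicit convex set. The equivalence holds for every continuous finite-horizon utility under Lipschitz dynamics and, from generic initial states, for the infinite-horizon growth rate of every linear system. For consensus on a connected undirected graph, the optimal rate is the least algebraic connectivity in an explicit family of weighted graphs, up to an error of the order of the slot length. If the nominal powers leave no margin over the noise, then energy storage does not change the limiting rate, and the defender attains it with one bit of local feedback per link and slot. If the links are also identical, this rate is the attack-free rate times an elementary function of the ratio of the two recharge rates.
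\end{abstract}

\section{Introduction}
Agents that coordinate over wireless links can be slowed down or separated by jamming. Conditions under which consensus survives a resource-limited jammer are given in \cite{sene,ceti}. The network can also respond, since a jammed link is restored by a sufficiently strong transmission. Both sides then spend energy, and the basic question is how fast the agents agree when both spend it optimally.

Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu \cite{source} modeled this conflict as a sequence of two-stage games. Their players optimize a connectivity index over one attack interval at a time, and the resulting upper bound on the consensus time does not involve the defender's energy. The later works \cite{roll,roll2} add utilities that depend on the agents' states, as well as a second jamming level that overrides recovery. There the strategies are optimized over a rolling horizon. The necessary conditions for preventing consensus involve the edge connectivity, while the sufficient condition in \cite{roll} involves the total number of edges. Related games concern link removal against link reweighting over a finite horizon \cite{khan}, and the choice of power levels on a remote estimation channel \cite{li}.

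However, these works do not determine the convergence rate under optimal play over an infinite horizon, and to our knowledge this rate has not been found for jamming and recovery on a general graph. The difficulty is that the links worth contesting depend on the state, which each player can steer in order to gain later.

In this paper, we determine the rate when the players choose their power levels freely and can revise them quickly relative to the dynamics. More specifically, they move simultaneously in slots of length $h$, and each link works or fails according to its signal-to-interference-plus-noise ratio (SINR). Our contributions are as follows.
\begin{enumerate}
\item Under mean power constraints, we find an explicit convex set $\W$ of link availabilities such that the attacker can enforce \emph{every point} of $\W$, while the defender can exclude everything outside $\W$. As $h\to0$, the game becomes a control problem of the attacker alone. We prove this for continuous finite-horizon utilities and, from generic initial states, for the growth rate of any linear system.
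\item For consensus on a connected undirected graph, we obtain a formula for the optimal rate. It holds from every initial state outside consensus, with an error $O(h)$, and it gives upper and lower bounds on the expected consensus time that match to leading order.
\item If the nominal powers leave no margin over the noise, the limiting rate is the same under the cumulative energy constraint of \cite{source}. The defender attains it by a rule in which each link observes only its own successes and failures.
\end{enumerate}
For links with no margin and unit gain, the limiting consensus rate is
\begin{equation}\label{intro}
\frac{\rd}{2\ra}\,\lambda_2\quad\text{if }\rd\le\ra,
\qquad
\Big(1-\frac{\ra}{2\rd}\Big)\lambda_2\quad\text{if }\rd\ge\ra .
\end{equation}
Here $\ra$ and $\rd$ are the recharge rates of the attacker and the defender, and $\lambda_2$ is the algebraic connectivity. In particular, the attacker gains nothing by concentrating on a small cut.

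Several tools come from earlier work. A single slot is a General Lotto game. The factor multiplying $\lambda_2$ in (\ref{intro}) is the classical value of that game \cite{bell,hart}, and its equilibria with head starts are described in \cite{vu}. Static Lotto games on graphs are studied in \cite{agha}. What we add at this level is a representation of the value as a minimum of linear functions over a fixed set. We then use Blackwell's approachability strategy \cite{black}. The passage from short stages to continuous time follows the ideas of \cite{flem,vieille}, and the infinite-horizon attack is built on a Barabanov norm \cite{bara,wirth}. The local rule is a projected gradient or virtual queue update \cite{zink,neely}. Bounding the defender's spending by that of the jammer is the theme of \cite{king}.

Section~II formulates the game, and Section~III solves it for general dynamics. Section~IV treats consensus, Section~V gives examples, and Section~VI concludes. The proofs are collected in the Appendix.

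\section{Problem Formulation}
Consider a network with a set $\mathcal E$ of $m\ge1$ links, which use separate channels. Time is divided into slots $[kh,(k+1)h)$, $k=0,1,\ldots$. In slot $k$, the attacker chooses jamming powers $a_k\in[0,\infty)^m$. At the same time, the defender chooses powers $d_k\in[0,\infty)^m$, which are added to the nominal transmission powers $P_e$.

Link $e$ works if $(P_e+d_{k,e})/(N_e+a_{k,e})\ge1/g_e$. Here $N_e>0$ is the noise, and the \emph{gain} $g_e>0$ accounts for the channel gains and the SINR threshold. As in \cite{source}, a link that is not jammed works. Hence the \emph{margin} $\beta_e:=g_eP_e-N_e$ is nonnegative, and the outcome $s_k\in\{0,1\}^m$ of the slot is given by
\begin{equation}\label{link}
s_{k,e}=1\quad\Longleftrightarrow\quad a_{k,e}\le\beta_e+g_ed_{k,e}.
\end{equation}
The margin is the cost of jamming an undefended link, and corresponds to the unit cost $\beta^{\mathrm A}$ of \cite{source}. The case $\beta=0$ means that all power beyond what is needed to overcome the noise is allocated by the defender.

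During slot $k$, the state $z(t)\in\R^q$ obeys
\begin{equation}\label{dyn}
\dot z=f_0(z)+\sum_{e\in\mathcal E}s_{k,e}f_e(z),\qquad z(0)=z_0,
\end{equation}
where $f_0$ and the $f_e$ are globally Lipschitz. We put $z_k:=z(kh)$. We also write $z_w$ for the solution obtained when the outcomes are replaced by a measurable signal $w(t)\in[0,1]^m$.

All parameters are known to both players. A \emph{strategy} specifies the distribution of a player's power vector in each slot, as a measurable function of all past powers of both players. Given the past, the two draws are independent. Let $\ra,\rd>0$. Unless stated otherwise, the strategies satisfy the \emph{mean power constraints}
\begin{equation}\label{mean}
\E[\one\T a_k\mid\text{past}]\le\ra,\qquad \E[\one\T d_k\mid\text{past}]\le\rd
\end{equation}
after every history. In Section~III-C, we replace (\ref{mean}) with the \emph{cumulative constraints} of \cite{source}, which allow energy to be stored without limit. For given $\kappa^{\mathrm A},\kappa^{\mathrm D}\ge0$, they require that, on every sample path and for all $k$,
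\begin{equation}\label{store}
h\sum_{j<k}\one\T a_j\le\kappa^{\mathrm A}+\ra kh,\qquad
h\sum_{j<k}\one\T d_j\le\kappa^{\mathrm D}+\rd kh .
\end{equation}

We consider two kinds of utility, each maximized by the attacker and minimized by the defender. Over a finite horizon $T$, the utility is $\E\,U(z)$ for a continuous function $U:C([0,T];\R^q)\to\R$. We denote its sup-inf and inf-sup values by $\underline U_h\le\overline U_h$.

Over the infinite horizon, the dynamics are linear,
\begin{equation}\label{lin}
\dot z=F(s_k)z,\qquad F(w):=F_0+\sum_e w_eF_e,\qquad z_0\ne0,
\end{equation}
and the utility is the growth rate. Let $\underline J_h(z_0)$ be the supremum of the numbers $J$ for which some attack strategy ensures
\[
\liminf_{t\to\infty}t^{-1}\ln\|z(t)\|\ge J
\]
almost surely against every defense strategy. Let $\overline J_h(z_0)$ be the infimum of the numbers $J$ for which some defense strategy ensures $\limsup_{t\to\infty} t^{-1}\ln\|z(t)\|\le J$ almost surely against every attack strategy. Then $\underline J_h\le\overline J_h$.

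A subspace is called \emph{invariant} if it is invariant under $F_0$ and all $F_e$. The norm $\|\cdot\|$ is Euclidean, vector inequalities are componentwise, and $c^\pm:=\max\{\pm c,0\}$.

\section{Game Analysis}
\subsection{Brief Summary of the Results}
The solution is described by the probabilities $\pi_e$ with which the links are jammed. For $\pi\in[0,1]^m$ with $\beta\T\pi<\ra$, define the \emph{availabilities}
\begin{equation}\label{w}
w_e(\pi):=1-\pi_e+\frac{\rd g_e\pi_e^2}{2(\ra-\beta\T\pi)} .
\end{equation}
The last term accounts for recovery. Its denominator contains the power left to the attacker after paying for the margins. The vectors $\pi$ for which $w(\pi)\le\one$ form the compact polytope
\[
\Pi:=\{\pi\in[0,1]^m:\ \beta\T\pi+\tfrac12\rd g_e\pi_e\le\ra\ \text{ for all }e\}.
\]
On $\Pi$, the functions $w_e$ are continuous and positive. The central object is
\begin{equation}\label{W}
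\W:=\operatorname{conv}\{w:\ w(\pi)\le w\le\one\ \text{ for some }\pi\in\Pi\}.
\end{equation}
This set is compact and convex. It has nonempty interior, as is seen by taking $\pi$ to be a small positive multiple of $\one$. It depends neither on the dynamics nor on how the links are arranged.

We show that, for short slots, optimal play has the same result as removing the defender and letting the attacker choose any signal $w(t)\in\W$.

\subsection{Equilibrium Analysis}
We begin with one slot, in which link $e$ is worth $c_e$ to the defender. Negative worths must be allowed, since a working link may move the state in a direction that favors the attacker.

\begin{lemma}\label{slot}
For every $c\in\R^m$, the one-slot game under (\ref{mean}) in which the defender maximizes and the attacker minimizes $\E[c\T s]$ has a saddle point. Its value is
\[
v(c):=\min_{w\in\W}c\T w .
\]
\end{lemma}

The optimal actions are explicit. If $c^+=0$, neither player uses any power. Otherwise, take a minimizer $\pi\in\Pi$ of $(c^+)\T w(\pi)$ that vanishes wherever $c_e\le0$, and set
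\begin{equation}\label{par}
R:=\ra-\beta\T\pi,\qquad B:=\frac12\sum_e g_ec_e\pi_e^2,\qquad
\ell_e:=\frac{R\,g_ec_e\pi_e}{B},\qquad \mu_e:=\frac{\rd g_e\pi_e}{R}.
\end{equation}
The players then act as in Table~\ref{tab}.

\begin{table}[h]
\caption{Optimal actions on link $e$ in one slot}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
Player & Probability of acting & Power when acting\\\hline
Attacker & $\pi_e$ & uniform on $[\beta_e,\beta_e+\ell_e]$\\\hline
Defender & $\mu_e$ & uniform on $[0,\ell_e/g_e]$\\\hline
\end{tabular}
\end{table}

Next, divide the slots into consecutive \emph{blocks} of $M:=\lceil h^{-1/2}\rceil$ slots. As $h\to0$, a block contains many slots but lasts a short time. Let $\bar s$ be the average outcome in a block.

\begin{lemma}\label{block}
In each block, conditionally on the earlier history and against every strategy of the opponent,
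\begin{enumerate}
\item the defender can ensure $\E\dist(\bar s,\W)\le\sqrt{m/M}$;
\item for each $w\in\W$, the attacker can ensure $\E\|\bar s-w\|\le\sqrt{m/M}$.
\end{enumerate}
The only observations used by these strategies are the past outcomes in the block.
\end{lemma}

For a compact convex set $\K\subseteq[0,1]^m$, let
\[
\sigma(\K):=\lim_{t\to\infty}\frac1t\ln\sup_{w(\cdot)}\|\Phi_w(t)\|.
\]
Here $\Phi_w$ is the transition matrix of $\dot z=F(w(t))z$, and the supremum is over measurable $\K$-valued signals. The limit exists by submultiplicativity. Our main result is the following.

\begin{theorem}\label{main}
Suppose that the players are subject to (\ref{mean}).
\begin{enumerate}
\item For the system (\ref{dyn}) and every continuous $U$,
\[
\lim_{h\to0}\underline U_h=\lim_{h\to0}\overline U_h=\max_{w:[0,T]\to\W}U(z_w).
\]
\item For the system (\ref{lin}), there is an invariant subspace $\Z\ne\R^q$ such that, for all $z_0\notin\Z$,
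\[
\lim_{h\to0}\underline J_h(z_0)=\lim_{h\to0}\overline J_h(z_0)=\sigma(\W).
\]
Moreover, $\underline J_h(z_0)\ge\sigma(\W)-Ch$ for $h\le h_0$, where $C,h_0>0$ do not depend on $z_0\notin\Z$. The bound $\limsup_{h\to0}\overline J_h(z_0)\le\sigma(\W)$ holds for all $z_0\neq0$.
\end{enumerate}
In both cases, the defender attains the limit with the strategy of Lemma~\ref{block}.
\end{theorem}

Thus a single defense strategy is optimal in the limit for all of these systems and utilities. It never measures the state, although the attacker may do so.

Part 2) does not follow from part 1). Over an infinite horizon, small deviations from a planned signal can move the state onto a rapidly decaying mode. The attacker therefore uses feedback, with worths $c_e$ computed from a Barabanov norm.

\subsection{Stored Energy and Local Recovery}
Define
\[
\phi(x):=\min_{0\le\pi\le1}\Big(1-\pi+\frac{x\pi^2}2\Big)=
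\begin{cases}x/2,&0\le x\le1,\\ 1-1/(2x),&x\ge1,\end{cases}
\]
and
\[
\Q(r):=\prod_e[\phi(g_er),1],\qquad r_-:=\frac{\rd}{\ra},\qquad r_+:=\frac{\rd+\sum_e\beta_e/g_e}{\ra}.
\]

\begin{lemma}\label{box}
We have $\Q(r_+)\subseteq\W\subseteq\Q(r_-)$. In particular, $\W=\Q(\rd/\ra)$ if $\beta=0$.
\end{lemma}

The product form suggests that the links can be defended separately. For $h<1$, let $\delta:=h^{1/8}$, $r:=(1-\delta)r_-$, and $\hat\mu_e:=\min\{1,g_er\}$. In the \emph{local rule}, link $e$ keeps a number $y_{k,e}$, starting from $y_{0,e}=0$. With probability $\hat\mu_e$ it adds a power that is uniform on $[0,\hat\mu_ey_{k,e}/g_e]$, and otherwise it adds none. It then updates
\begin{equation}\label{rule}
y_{k+1,e}=\big[\,y_{k,e}+\delta^2\big(\phi(g_er)-s_{k,e}\big)\big]_0^{1/\delta},
\end{equation}
where the brackets denote projection onto $[0,1/\delta]$.

The links are coupled only through their common energy supply. If the stored energy does not cover the largest amount that the rule can use in one slot, the slot is \emph{skipped}: no power is added and no update is made. This enforces (\ref{store}).

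\begin{theorem}\label{storage}
Consider the system (\ref{lin}), with both players subject to (\ref{store}) instead of (\ref{mean}). There is an invariant subspace $\Z\neq\R^q$ such that, for all $z_0\notin\Z$,
\[
\sigma(\Q(r_+))\le\liminf_{h\to0}\underline J_h(z_0)\le\limsup_{h\to0}\overline J_h(z_0)\le\sigma(\Q(r_-)).
\]
The local rule ensures the last inequality, and for small $h$ it almost surely skips only finitely many slots. If $\beta=0$, then both values converge to $\sigma(\W)$, so the local rule is optimal in the limit.
\end{theorem}

\subsection{Discussion on the Model}
In \cite{source}, the defender sees an attack after a dwell time and can then undo it at a fixed price. In our model, a reaction takes one slot, and either player can outbid the other. No peak power limit is imposed. The results therefore concern the power control version of the conflict, and not the two-stage game of \cite{source} itself.

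The attacker's guarantees use the assumption that unjammed links work. They do not cover a defender who can switch links off or change the agents' protocol.

\section{Application to Consensus Problem}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n\ge2$ agents. In slot $k$, the agents follow
\begin{equation}\label{cons}
\dot x_i=\sum_{j:\,\{i,j\}\in\mathcal E}s_{k,\{i,j\}}(x_j-x_i),\qquad x(0)=x_0 .
\end{equation}
Let $L(w)$ be the Laplacian with edge weights $w$, and let $\lambda_2(L(w))$ be its second smallest eigenvalue. We write $\lambda_2$ and $\lambda_n$ for the second smallest and the largest eigenvalue of $L(\one)$. The \emph{disagreement} $z$ is the orthogonal projection of $x$ onto $\one^\perp$. It obeys (\ref{lin}) on $\one^\perp$ with $F(w)=-L(w)$.

\begin{theorem}\label{rate}
Define
\begin{equation}\label{star}
\lambda^*:=\min_{\pi\in\Pi}\lambda_2\big(L(w(\pi))\big)>0 .
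\end{equation}
Under (\ref{mean}), there are $C,h_0>0$ such that, for all $h\le h_0$ and every $x_0$ that is not a multiple of $\one$,
\[
-\lambda^*-Ch\le\underline J_h(z_0)\le\overline J_h(z_0)\le-(1-h\lambda_n)\lambda^* .
\]
\end{theorem}

For the last bound, the defender plays Table~\ref{tab} with $c_{\{i,j\}}$ proportional to $(x_i-x_j)^2$. The same quantities are used to rank links in \cite{khan}. Theorem~\ref{rate} shows that this myopic defense is within $O(h)$ of the best that any amount of foresight can achieve.

Following \cite{source}, let $V(x):=\max_ix_i-\min_ix_i$, and let $T_*:=\inf\{t\geq 0:V(x(t))\le\epsilon\}$ be the approximate consensus time.

\begin{proposition}\label{time}
Under (\ref{mean}), there are $C,h_0>0$ such that the following holds for $h\le h_0$ and $0<\epsilon<V(x_0)$. The defender can ensure
\[
\E T_*\le\frac{\ln(V(x_0)/\epsilon)+\frac12\ln(n/2)+h\lambda_n}{(1-h\lambda_n)\lambda^*},
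\]
and the attacker can ensure
\[
\E T_*\ge\frac{\ln(V(x_0)/\epsilon)-C}{\lambda^*+Ch}.
\]
\end{proposition}

The next result identifies the roles of the algebraic connectivity and of the edge connectivity $\lambda(\mathcal G)$.

\begin{corollary}\label{limits}
Let $g_e=1$ for all $e$.
\begin{enumerate}
\item We have $\phi(r_-)\lambda_2\le\lambda^*\le\phi(r_+)\lambda_2$. If $\beta=0$, then $\lambda^*$ is given by (\ref{intro}), and $\underline J_h(z_0),\overline J_h(z_0)\to-\lambda^*$ for all $z_0\ne0$ under either (\ref{mean}) or (\ref{store}).
\item If $\beta_e=\beta^{\mathrm A}>0$ for all $e$, then $\lambda^*\to0$ as $\rd\to0$ if and only if $\ra\ge\beta^{\mathrm A}\lambda(\mathcal G)$.
\end{enumerate}
\end{corollary}

For agents with unstable dynamics, the rate becomes a threshold.

\begin{corollary}\label{unstable}
Let the states $x_i$ be vectors, and add a term $Hx_i$ to (\ref{cons}). Let $\alpha$ be the largest real part of an eigenvalue of the matrix $H$. Under (\ref{mean}), the following holds for all sufficiently small $h$.
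\begin{enumerate}
\item If $\alpha<\lambda^*$, the defender can make the disagreement decay exponentially, almost surely, from every initial state.
\item If $\alpha>\lambda^*$, the attacker can make it grow exponentially, almost surely, from every initial state outside a proper subspace.
\end{enumerate}
\end{corollary}

\section{Numerical Examples}
The numbers in this section are evaluated directly from the formulas above, with $g_e=1$.

First, take two agents with $\beta=0.4$, $\ra=0.3$, and $\rd=0.1$. Then $w(\pi)=1-\pi+\pi^2/(6-8\pi)$, which has its minimum $5/8$ at $\pi=1/2$. The attacker acts with probability $1/2$, using a power uniform on $[0.4,0.8]$. The defender acts with probability $1/2$, using a power uniform on $[0,0.4]$. The rate falls from $2$ to $\lambda^*=5/4$.

Next, compare the star and the ring on $12$ agents, with $\beta_e=1$ and $\ra=1.5$. Their edge connectivities are $1$ and $2$.

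Let $\rd=0.01$. On the star, the choice $\pi_e=1$ on one link and $0$ elsewhere gives that link the weight $0.01$, so $\lambda^*\le0.01\cdot12/11<0.011$. On the ring, at most one $\pi_e$ exceeds $3/4$. A spanning path thus keeps weights of at least $1/4$, and $\lambda^*\ge(1-\cos15^\circ)/2>0.017$.

Now let $\rd=1.5$. By Corollary~\ref{limits}, the star has $\lambda^*\ge1/2$, while the ring has $\lambda^*\le\lambda_2=2-\sqrt3<0.27$. Hence a change in the defender's recharge rate alone reverses the ranking of the two networks.

\section{Conclusion}
We have shown that, for short slots and mean power constraints, the jamming and recovery game with power control reduces to a one-player problem over the set (\ref{W}). For undirected consensus, this gives the optimal rate (\ref{star}) and the leading term of the expected consensus time. Without margins, the limiting rate is unaffected by energy storage and is attained by a local rule.

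When there are both positive margins and unlimited storage, Theorem~\ref{storage} gives only bounds. We have also not determined the exact value for a fixed slot length, or the complexity of the minimization in (\ref{star}).

\appendices
\section{Proof of Lemma~\ref{slot}}
Minimizing over each box $[w(\pi),\one]$ in (\ref{W}) gives
\[
v(c)=\min_{\pi\in\Pi}(c^+)\T w(\pi)-\one\T c^- .
\]
We always have $c\T s\ge(c^+)\T s-\one\T c^-$. Equality holds when the links with $c_e\le0$ are not jammed, as is the case in Table~\ref{tab}. It therefore suffices to treat $c\ge0$, and we may assume $c\ne0$.

Let $f(\pi):=c\T w(\pi)$ on $\Pi':=\{\pi\in[0,1]^m:\beta\T\pi<\ra\}$. Setting a coordinate $\pi_e$ to zero makes $w_e=1$ and increases no other availability. Doing so for all $e$ with $w_e(\pi)>1$ maps $\Pi'$ into $\Pi$ without increasing $f$. Hence a minimizer $\pi$ over $\Pi$ is also a minimizer over $\Pi'$. For the same reason, we can take $\pi_e=0$ whenever $c_e=0$.

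With $R$, $B$, and $\mu_e$ as in (\ref{par}), and $p:=\rd B/R^2$, we have
\[
f(\pi)=\sum_ec_e(1-\pi_e)+\frac{\rd B}{R},\qquad
\gamma_e:=-\frac{\partial f}{\partial\pi_e}(\pi)=c_e(1-\mu_e)-p\beta_e .
\]
The set $\Pi'$ is relatively open in the cube. Thus $\gamma_e>0$ implies $\pi_e=1$, and $\gamma_e<0$ implies $\pi_e=0$. Equivalently, $\gamma_e^+=\pi_e\gamma_e$.

At $\pi=0$ we would have $\gamma=c$, which violates this condition. So $\pi\ne0$ and $B,p>0$. If $\pi_e>0$, then $c_e>0$ and $\gamma_e\ge0$, whence $\mu_e\le1$. The actions in Table~\ref{tab} are therefore well defined. Since $\sum_e\pi_e\ell_e/2=R$, their mean powers are
\[
\beta\T\pi+R=\ra\qquad\text{and}\qquad\sum_e\frac{\mu_e\ell_e}{2g_e}=\rd .
\]

\emph{The attacker's guarantee.} Fix $d$. If $\pi_e>0$, then $\Prob(s_e=1)\le1-\pi_e+\pi_eg_ed_e/\ell_e$. Hence, for every $e$,
\[
c_e\Prob(s_e=1)\le c_e(1-\pi_e)+(B/R)d_e .
\]
Summing over $e$ and averaging over $d$ gives $\E[c\T s]\le f(\pi)$.

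\emph{The defender's guarantee.} Fix $a$. If $a_e\le\beta_e$, the link works. If $a_e>\beta_e$, the identity $c_e\mu_e=p\ell_e$ gives
\[
c_e\Prob(s_e=0)\le c_e(1-\mu_e)+p(a_e-\beta_e)=\gamma_e+pa_e ,
\]
and this inequality also holds when $\mu_e=0$. In all cases, $c_e\Prob(s_e=0)\le\pi_e\gamma_e+pa_e$. Summing over $e$ and averaging over $a$, we obtain
\[
\E[c\T(\one-s)]\le c\T\pi-\frac{2\rd B}{R}-p\beta\T\pi+p\ra=c\T\pi-\frac{\rd B}{R}.
\]
Thus $\E[c\T s]\ge f(\pi)$.

\section{Proof of Lemma~\ref{block}}
We use Blackwell's argument \cite{black}. Let $\bar s_j$ be the average of the first $j$ outcomes in the block, and let $s$ be the next outcome. The player under consideration uses no power in the first slot.

1) Let $w^j$ be the projection of $\bar s_j$ onto $\W$, and put $D_j:=j\|\bar s_j-w^j\|$. The defender plays the action of Lemma~\ref{slot} for $c=w^j-\bar s_j$. By the projection property, $v(c)=c\T w^j$. So $c\T(s-w^j)$ has nonnegative conditional mean. Moreover,
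\[
D_{j+1}^2\le\|-jc+s-w^j\|^2\le D_j^2-2j\,c\T(s-w^j)+m .
\]
Since $D_1^2\le m$, we get $\E D_M^2\le Mm$, which gives the claim.

2) The attacker plays the action for $c=j(\bar s_j-w)$. Since $v(c)\le c\T w$, the conditional mean of $\|c+s-w\|^2$ is at most $\|c\|^2+m$. Hence $\E\|M(\bar s_M-w)\|^2\le Mm$.

\section{Proof of Theorem~\ref{main}}\label{appmain}
\subsection{Finite Horizon}
Equip the measurable signals $[0,T]\to[0,1]^m$ with the metric
\[
\Delta(w,w'):=\max_{t\le T}\Big\|\int_0^t(w-w')\,d\tau\Big\| .
\]
By the Arzel\`a--Ascoli theorem applied to their primitives, they form a compact space. The $\W$-valued signals form a closed subset, because $\W$ is closed and convex.

The functions $t\mapsto f_e(z_w(t))$ are bounded and Lipschitz, uniformly in $w$. Integration by parts therefore gives $\int_0^t(w_e-w'_e)f_e(z_w)\,d\tau=O(\Delta(w,w'))$. By Gr\"onwall's inequality, $\max_t\|z_w(t)-z_{w'}(t)\|=O(\Delta(w,w'))$. So $w\mapsto U(z_w)$ is bounded and uniformly continuous, and it has a maximizer $w^*$ among the $\W$-valued signals.

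Suppose that the defender uses Lemma~\ref{block}. Let $\hat w$ equal, on each block, the projection of $\bar s$ onto $\W$. The outcome signal $s(\cdot)$ then satisfies
\[
\E\,\Delta(s,\hat w)\le T\sqrt{m/M}+\sqrt m\,Mh ,
\]
where the last term covers an incomplete block. The right side tends to zero, so $\limsup_{h\to0}\overline U_h\le U(z_{w^*})$.

Suppose instead that the attacker aims in each block at the average of $w^*$ over that block, where $w^*:=\one$ after time $T$. This average lies in $\W$. The same bound then holds for $\E\,\Delta(s,w^*)$, so $\liminf_{h\to0}\underline U_h\ge U(z_{w^*})$.

\subsection{Two Deterministic Estimates}
Let $\K\subseteq[0,1]^m$ be compact and convex with nonempty interior, and put $\sigma:=\sigma(\K)$.

\begin{lemma}\label{upper}
For each $\eta>0$ there is $C_\eta$ with the following property. If $Mh\le1$, then along every sequence of outcomes,
\[
\limsup_{t\to\infty}t^{-1}\ln\|z(t)\|\le\sigma+\eta+C_\eta(Mh+D),
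\]
where $D$ is the limit superior of the running average of $\dist(\bar s,\K)$ over the blocks.
\end{lemma}
\begin{proof}
The formula $\|z\|_\eta:=\sup_{t\ge0,\,w(\cdot)}e^{-(\sigma+\eta)t}\|\Phi_w(t)z\|$ defines a norm. In this norm, $\|e^{\tau F(w)}\|_\eta\le e^{(\sigma+\eta)\tau}$ for all $w\in\K$ and $\tau\ge0$. Take $\tau=Mh$, and let $w$ be the projection of $\bar s$ onto $\K$. The transition matrix of the block is
\[
I+\tau F(\bar s)+O(\tau^2)=e^{\tau F(w)}+O\big(\tau\dist(\bar s,\K)+\tau^2\big).
\]
So $\ln\|z\|_\eta$ grows by at most $\tau(\sigma+\eta+C_\eta\dist(\bar s,\K)+C_\eta\tau)$ over the block. Summing over the blocks gives the claim, since $\ln\|z(t)\|$ is Lipschitz in $t$.
\end{proof}

\begin{lemma}\label{lower}
There are an invariant subspace $\Z\ne\R^q$, a seminorm $\nu$ with kernel $\Z$, a bounded map $c:\R^q\setminus\Z\to\R^m$, and $C,h_0>0$ such that
\begin{equation}\label{step}
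\ln\frac{\nu(e^{hF(s)}z)}{\nu(z)}\ge h\Big(\sigma+\min_{w\in\K}c(z)\T w-c(z)\T s\Big)-Ch^2
\end{equation}
for all $z\notin\Z$, $s\in\{0,1\}^m$, and $h\le h_0$.
\end{lemma}
\begin{proof}
We use the following consequence of Barabanov's theorem \cite{bara,wirth}. Suppose that a compact convex set of real matrices has no common invariant subspace other than $\{0\}$ and the whole space, and that its growth rate under measurable switching is $\sigma_1$. Then its transition matrices are $O(e^{\sigma_1t})$, uniformly over all signals.

Since $\K$ has nonempty interior, a subspace is invariant under all $F(w)$, $w\in\K$, exactly when it is invariant in the sense of Section~II.

\emph{Step 1: Choice of $\Z$.} Consider the invariant subspaces other than $\R^q$ whose quotient system has growth rate $\sigma$. The zero subspace is one of them. Let $\Z$ be one of the largest dimension. For the rest of the proof we work in $\R^q/\Z$. Every nonzero quotient by a further nonzero invariant subspace then has a growth rate below $\sigma$.

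Take a minimal nonzero invariant subspace. On it, the transition matrices are $O(e^{\sigma t})$ by the quoted result. On the quotient by it, they are $O(e^{\sigma't})$ for some $\sigma'<\sigma$. By variation of constants, the off-diagonal block is $O(\int_0^te^{\sigma(t-\tau)}e^{\sigma'\tau}d\tau)$. Hence $\|\Phi_w(t)\|=O(e^{\sigma t})$, uniformly in $w$.

\emph{Step 2: The norm.} Define the seminorms
\[
\nu_t(z):=\sup_{w(\cdot)}e^{-\sigma t}\|\Phi_w(t)z\|,\qquad \nu(z):=\limsup_{t\to\infty}\nu_t(z).
\]
They are finite by Step 1. Submultiplicativity gives $\sup_w\|\Phi_w(t)\|\ge e^{\sigma t}$, so $\nu$ is not identically zero.

We have $\nu_{t+\tau}(z)=e^{-\sigma\tau}\sup_w\nu_t(\Phi_w(\tau)z)$. The $\nu_t$ have a common Lipschitz constant, and the points $\Phi_w(\tau)z$ form a bounded set. The limit superior therefore commutes with the supremum, and
\begin{equation}\label{dpp}
\sup_{w(\cdot)}\nu(\Phi_w(\tau)z)=e^{\sigma\tau}\nu(z),\qquad\tau\ge0 .
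\end{equation}
By (\ref{dpp}), the kernel of $\nu$ is invariant, and the quotient by it has growth rate $\sigma$. By Step 1, this kernel is zero. Thus $\nu$ is a norm on $\R^q/\Z$.

\emph{Step 3: The worths.} By homogeneity, let $\nu(z)=1$. Time averages of $\K$-valued signals lie in $\K$. So (\ref{dpp}) gives $w_\tau\in\K$ with
\[
\nu(z+\tau F(w_\tau)z)\ge1+\sigma\tau-O(\tau^2).
\]
Choose a linear functional $\chi_\tau$ with $|\chi_\tau|\le\nu$ that equals $\nu$ at $z+\tau F(w_\tau)z$. Since $\chi_\tau(z)\le1$, we get $\chi_\tau(F(w_\tau)z)\ge\sigma-O(\tau)$. A limit point $(\chi,w)$ as $\tau\to0$ satisfies
\[
|\chi|\le\nu,\qquad\chi(z)=1,\qquad\chi(F(w)z)\ge\sigma .
\]
Put $c_e(z):=-\chi(F_ez)$. Its absolute value is at most the operator norm of $F_e$ with respect to $\nu$. Uniformly in $z$ and $s$,
\[
\nu(e^{hF(s)}z)\ge\chi(e^{hF(s)}z)\ge1+h\big(\sigma+c(z)\T(w-s)\big)-O(h^2).
\]
Taking logarithms gives (\ref{step}) for small $h$.
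\end{proof}

\subsection{Infinite Horizon}
Apply both lemmas with $\K=\W$. Here and below, we use the strong law for bounded martingale differences: their partial sums over $K$ steps are almost surely $o(K)$.

If the defender uses Lemma~\ref{block}, the strong law gives $D\le\sqrt{m/M}$ almost surely. Letting $h\to0$ and then $\eta\to0$ in Lemma~\ref{upper}, we obtain $\limsup_{h\to0}\overline J_h(z_0)\le\sigma(\W)$.

Let $z_0\notin\Z$. Each $e^{hF(s)}$ is invertible and maps $\Z$ onto itself, so $z_k\notin\Z$ for all $k$. In slot $k$, the attacker plays the action of Lemma~\ref{slot} for $c(z_k)$. As $z_k$ takes finitely many values, this strategy is measurable. The variables $c(z_k)\T s_k-v(c(z_k))$ are bounded and have nonpositive conditional means. By (\ref{step}) and the strong law,
\[
\liminf_{k\to\infty}\frac{\ln\nu(z_k)}{kh}\ge\sigma(\W)-Ch\quad\text{almost surely}.
\]
Since $\nu(z)=O(\|z\|)$, it follows that $\underline J_h(z_0)\ge\sigma(\W)-Ch$.

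\section{Proof of Lemma~\ref{box}}
For $\pi\in\Pi$, we have $w_e(\pi)\ge1-\pi_e+g_er_-\pi_e^2/2\ge\phi(g_er_-)$. This gives the second inclusion.

For the first, take $\pi_e=\min\{1,1/(g_er_+)\}$. Then
\[
\ra-\beta\T\pi\ge\ra-\frac1{r_+}\sum_e\frac{\beta_e}{g_e}=\frac{\rd}{r_+}.
\]
Hence $w_e(\pi)\le1-\pi_e+g_er_+\pi_e^2/2=\phi(g_er_+)<1$. So $\pi\in\Pi$ and $\Q(r_+)\subseteq[w(\pi),\one]$.

\section{Proof of Theorem~\ref{storage}}
\emph{Step 1: Inequalities for one link.} Drop the index $e$. For $r>0$, put $\hat\pi:=\min\{1,1/(gr)\}$ and $\hat\mu:=gr\hat\pi=\min\{1,gr\}$. Since $(1-\hat\pi)(1-\hat\mu)=0$,
\[
\phi(gr)=1-\hat\pi+\tfrac12\hat\pi\hat\mu=\hat\mu-\tfrac12\hat\pi\hat\mu .
\]
Let $y\ge0$. Suppose that $a$ is fixed and that, with probability $\hat\mu$, the defender uses a power uniform on $[0,\hat\mu y/g]$. Then $y\Prob(s=0)\le y(1-\hat\mu)+a$ and $\E[d]/r=\hat\pi\hat\mu y/2$. Hence
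\begin{equation}\label{Dineq}
\E\big[y(\phi(gr)-s)+d/r\big]\le a .
\end{equation}
Suppose instead that $d$ is fixed and that, with probability $\hat\pi$, the attacker uses a power uniform on $[0,g\hat\pi y]$. Then $y\Prob(s=1)\le y(1-\hat\pi)+d+\beta/g$ and $r\E[a]=\hat\pi\hat\mu y/2$. Hence
\begin{equation}\label{Aineq}
\E\big[y(s-\phi(gr))+ra\big]\le d+\beta/g .
\end{equation}

We also need the standard estimate \cite{zink} for an update $y_{k+1}=[y_k+\delta^2\xi_k]_0^{1/\delta}$. For $y\in[0,1/\delta]$, we have $(y_{k+1}-y)^2\le(y_k+\delta^2\xi_k-y)^2$. Summing over an interval $I$ of slots gives
\begin{equation}\label{ogd}
y\sum_{k\in I}\xi_k\le\sum_{k\in I}y_k\xi_k+\frac1{2\delta^4}+\frac{\delta^2}2\sum_{k\in I}\xi_k^2 .
\end{equation}
Finally, $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi\le1$. Therefore $|\phi((1\pm\delta)x)-\phi(x)|\le\delta$.

\emph{Step 2: The defender.} Let $r=(1-\delta)r_-$. Put $\xi_{k,e}:=\phi(g_er)-s_{k,e}$, except that $\xi_{k,e}:=0$ in skipped slots. Apply (\ref{Dineq}) conditionally on the past and on $a_k$. The variables on its left side are bounded. The strong law and the attacker's constraint (\ref{store}) thus give, almost surely,
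\begin{equation}\label{Dsum}
\sum_{k<K}\sum_e\big(y_{k,e}\xi_{k,e}+d_{k,e}/r\big)\le\ra K+o(K).
\end{equation}
By (\ref{ogd}) with $y=0$, it follows that
\[
\sum_{k<K}\one\T d_k\le(1-\delta)r_-\big(\ra+m\delta^2/2\big)K+o(K).
\]
For small $\delta$, the coefficient of $K$ is less than $\rd$. The stored energy then tends to infinity, so only finitely many slots are skipped.

In a block $I$ without skipped slots, use (\ref{ogd}) with $y=0$ and with $y=1/\delta$. Since $M\ge\delta^{-4}$, this gives
\[
\frac M\delta\big(\phi(g_er)-\bar s_e\big)^+\le\sum_{k\in I}y_{k,e}\xi_{k,e}+M .
\]
Sum over the links and the blocks, and use (\ref{Dsum}). For $\K=\Q(r_-)$, we obtain $D\le\delta(\ra+m)+m\delta$ almost surely. Lemma~\ref{upper} now gives the upper bound.

\emph{Step 3: The attacker.} Take $\Z$, $\nu$, and $c$ from Lemma~\ref{lower} with $\K=\Q(r_+)$, and let $r=(1+\delta)r_+$. The attacker keeps a single number $y_k$, with $y_0=0$. On link $e$, it uses the action in (\ref{Aineq}) with $y=y_kc_e^+(z_k)$. It updates $y_k$ as in Step 1, with
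\[
\xi_k:=\sum_ec_e^+(z_k)\big(s_{k,e}-\phi(g_er)\big).
\]
Its powers are bounded. It skips a slot, with $\xi_k:=0$, when its stored energy does not cover the largest possible use. We have $|\xi_k|\le C_1:=\sup_z\one\T c^+(z)$.

By (\ref{Aineq}), the strong law, and the defender's constraint (\ref{store}), almost surely
\[
\sum_{k<K}\big(y_k\xi_k+r\one\T a_k\big)\le r_+\ra K+o(K).
\]
Combining this with (\ref{ogd}), we get, for $y\in\{0,1/\delta\}$,
\[
y\sum_{k<K}\xi_k+r\sum_{k<K}\one\T a_k\le\big(r_+\ra+C_1^2\delta^2/2\big)K+o(K).
\]
For small $\delta$, the choice $y=0$ shows that the long-run average power is below $\ra$. So only finitely many slots are skipped. The choice $y=1/\delta$ shows that $\limsup_{K\to\infty}K^{-1}\sum_{k<K}\xi_k\le O(\delta)$.

Links with $c_e(z_k)\le0$ are not jammed, and hence they work. In every slot that is not skipped, we therefore have
\[
c(z_k)\T s_k-\min_{w\in\K}c(z_k)\T w=\sum_ec_e^+(z_k)\big(s_{k,e}-\phi(g_er_+)\big)\le\xi_k+C_1\delta .
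\]
By (\ref{step}), $\underline J_h(z_0)\ge\sigma(\Q(r_+))-O(\delta)-Ch$. This proves the lower bound. The statement for $\beta=0$ follows from Lemma~\ref{box}.

\section{Proof of Theorem~\ref{rate}}\label{apprate}
Write $L(w)=\sum_ew_eb_eb_e\T$, where $b_e$ is a signed incidence vector of $e$. The function
\[
\lambda_2(L(w))=\min\{u\T L(w)u:\ u\perp\one,\ \|u\|=1\}
\]
is concave and nondecreasing in $w$. Its minimum over $\W$ is therefore $\lambda^*$. It is positive because $\Pi$ is compact and all $w_e(\pi)$ are positive.

For a $\W$-valued signal, $\frac{d}{dt}\ln\|z\|\le-\lambda^*$. Equality holds for a constant minimizer and a corresponding eigenvector. Thus $\sigma(\W)=-\lambda^*$.

A nonzero invariant subspace of $\one^\perp$ contains a vector $z$ with $b_e\T z\ne0$ for some $e$. Hence it contains $b_e$. It then contains $b_{e'}$ for each edge $e'$ adjacent to $e$, because $b_{e'}\T b_e=\pm1$. Since $\mathcal G$ is connected, the subspace is all of $\one^\perp$. So $\Z=\{0\}$ in Theorem~\ref{main}, which gives the lower bound.

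For the upper bound, let the defender use Lemma~\ref{slot} with $c_e=(b_e\T z_k)^2/\|z_k\|^2$. Then $v(c)\ge\lambda^*$. The eigenvalues of $L(s_k)$ lie in $[0,\lambda_n]$, and on this interval $e^{-2h\lambda}\le1-2h(1-h\lambda_n)\lambda$. Hence
\[
\|z_{k+1}\|^2\le\big(1-2h(1-h\lambda_n)c\T s_k\big)\|z_k\|^2 .
\]
For $h\lambda_n<1$, it follows that
\begin{equation}\label{drift}
\E\big[\ln\|z_{k+1}\|-\ln\|z_k\|\ \big|\ \text{past}\big]\le-h(1-h\lambda_n)\lambda^* .
\end{equation}
The increments lie in $[-h\lambda_n,0]$, so the strong law completes the proof.

\section{Proof of Proposition~\ref{time}}
We have $V(x)\le\sqrt2\|z\|\le\sqrt{n/2}\,V(x)$. Let the defender play as in Appendix~\ref{apprate}, and let $K$ be the first $k$ with $\sqrt2\|z_k\|\le\epsilon$. Then $T_*\le hK$. Up to time $K$, the quantity $\ln\|z_k\|$ falls by at most $\ln(\sqrt2\|z_0\|/\epsilon)+h\lambda_n$. Optional stopping in (\ref{drift}) gives, for every $k$,
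\[
h(1-h\lambda_n)\lambda^*\,\E\min\{K,k\}\le\ln(\sqrt2\|z_0\|/\epsilon)+h\lambda_n .
\]
Letting $k\to\infty$ proves the first bound.

Now let the attacker play the infinite-horizon strategy of Appendix~\ref{appmain}. By (\ref{step}), the process $\ln\nu(z_k)+kh(\lambda^*+Ch)$ is a submartingale with bounded increments. Let $K$ be the first $k$ with $V(x(kh))\le\epsilon$. Since $V(x(t))$ is nonincreasing, $hK\le T_*+h$, and we may assume $\E K<\infty$.

The norms $\nu$ and $V$ on $\one^\perp$ are equivalent. Optional stopping therefore gives $(\lambda^*+Ch)h\,\E K\ge\ln(V(x_0)/\epsilon)-C'$ for a constant $C'$. The second bound follows after enlarging $C$.

\section{Proof of Corollary~\ref{limits}}
1) The minimum of $\lambda_2(L(w))$ over $\Q(r)$ is $\phi(r)\lambda_2$. The claims follow from Lemma~\ref{box} and Theorems~\ref{storage} and~\ref{rate}, since $\Z=\{0\}$ by Appendix~\ref{apprate}.

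2) Suppose that $\ra\ge\beta^{\mathrm A}\lambda(\mathcal G)$, and let $\theta:=\sqrt{\rd}<1$. Take $\pi_e=1-\theta$ on a minimum cut and $\pi_e=0$ elsewhere. Then $\ra-\beta\T\pi\ge\theta\ra$, so $w_e(\pi)\le\theta+\theta/(2\ra)$ on the cut. Thus $\pi\in\Pi$ for small $\rd$, and $\lambda^*\to0$.

Suppose that $\ra<\beta^{\mathrm A}\lambda(\mathcal G)$. The compact set $\{\pi\in[0,1]^m:\beta\T\pi\le\ra\}$ contains $\Pi$ and does not depend on $\rd$. Each of its points has fewer than $\lambda(\mathcal G)$ coordinates equal to one. So $\lambda_2(L(\one-\pi))$ has a positive minimum on it. This minimum bounds $\lambda^*$ from below, because $w(\pi)\ge\one-\pi$.

\section{Proof of Corollary~\ref{unstable}}
The transition matrix of the disagreement is $\Phi_w(t)\otimes e^{Ht}$, where $\Phi_w$ is the transition matrix of the scalar problem on $\one^\perp$. Its norm is $\|\Phi_w(t)\|\,\|e^{Ht}\|$. Hence $\sigma(\W)=\alpha-\lambda^*$, and both claims follow from part 2) of Theorem~\ref{main}.

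\end{document}
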